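\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\ex}{\operatorname{ex}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks[1]
\title{On the Optimal Mask Length for Learning from Ghost Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ghost cytometry classifies a cell from the waveform that it produces while crossing a sparse random illumination mask. Sato proposed that this works because the waveform nearly preserves the distance between two fixed objects. We determine how long the mask must be to preserve all distances in a subspace of objects, from one pair up to the whole image space. For images of polynomially bounded aspect ratio, our upper and lower bounds agree up to constants in the image size, dimension, mask density, accuracy and failure probability. The answer contains a term caused by clusters of lit sites, which plays no role in ghost imaging. We also find the optimal order of the length over all mask distributions.
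\end{abstract}

\section{Introduction}
In computational ghost imaging \cite{Shapiro}, an object is lit by a sequence of known patterns, and a single detector records one number per pattern. Ghost cytometry \cite{Ota} replaces the sequence by a static mask. An $H\times W$ object $X$ moves across an $H\times M$ mask $B$, and the detector records the \emph{ghost features}
\begin{align}
G_m(X)=\sum_{i=1}^H\sum_{j=1}^W B(i,j+m-W)X(i,j),\qquad 1\le m\le M+W-1,\label{eq:G}
\end{align}
where $B$ vanishes outside columns $1,\dots,M$. The entries of $B$ are independent Bernoulli variables of mean $q$. One laser feeds all the lit sites, so a small $q$ is desirable. A classifier is trained directly on the features.

Sato \cite{Sato} explained the success of such classifiers by two theorems of Johnson--Lindenstrauss type, one for imaging and one for cytometry. Both concern one fixed pair of objects. The cytometry theorem has an additive error proportional to the squared difference in total intensity, and neither comes with a lower bound.

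We study the stronger requirement that squared distances be preserved within a factor $1\pm\epsilon$ on a whole $d$-dimensional subspace, with probability $1-\delta$. One pair corresponds to $d=1$ and all pairs to $d=HW$. Folding and centering the waveform removes the additive error. With $r=\min\{d,H\}$ and $\ell=\log(d/\delta)$, we prove that a mask length of order
\begin{align}
\frac{W(r+\ell)}{\epsilon^2}+\frac{\ell}{q\epsilon^2}+\frac{k\min\{k,W\}}{q\epsilon},
\qquad k=\frac{\ell}{\log\bigl(e+\frac{\min\{\ell,W\}}{qW}\bigr)},\label{eq:intro}
\end{align}
is sufficient. The same expression with $\ell=\log(r/\delta)$ is necessary. The two have the same order whenever $d\le H$, and for every $d$ if $W$ is at most a fixed power of $H/\delta$. We then allow arbitrary masks, with dependent and real-valued entries, and show that the best length has order
\[
W\min\{H,\ \epsilon^{-2}(d+\log(1/\delta))\}.
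\]

\section{Related work}
Ghost imaging is a sparse random projection with independent rows, a subject that grew out of the Johnson--Lindenstrauss lemma \cite{JL,Matousek}. Heidary \cite{Heidary} recently proved optimal subspace bounds for sparse sketches by representing multiplication by a random entry through creation and annihilation operators. Bandeira et al.\ \cite{BKNPW} developed such a Fock space method for general matrix concentration. We use this method, and Lemma \ref{lem:fock} is a variant of the basic estimates in those works. For $W=1$, our upper bound is essentially a Bernoulli version of Heidary's independent-entry estimate. The new difficulty is $W>1$, where each site of the mask enters $W$ features.

The cytometry map is a multichannel convolution. Gaussian convolutions have been studied on fixed vectors \cite{SVW}, on sparse vectors \cite{RN}, and on the whole space \cite{Loubaton,Lee}. The chaos bounds of \cite{KMR} cover subGaussian entries. Our folding step is the one used by Romberg and Neelamani \cite{RN}. For constant $q$, our upper bound is within reach of the usual argument by the Hanson--Wright inequality and a net, and we claim no novelty there. For small $q$, that argument multiplies the length by $1/q$, even with the sharpened inequality of \cite{JLPY}. In \eqref{eq:intro}, the term $Wr$ carries no factor depending on $q$.

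Inequalities for one quadratic form in sparse variables are given in \cite{GLZ,HWZ,DW}. In particular, He, Wang and Zhu \cite{HWZ} obtain Bennett-type logarithms like the one in $k$. Applying scalar bounds over a net brings the dimension itself into the terms containing $1/q$, whereas \eqref{eq:intro} has only its logarithm there.

For arbitrary linear maps on $\bbR^{HW}$, the optimal number of features has order $\min\{HW,\epsilon^{-2}(d+\log(1/\delta))\}$ \cite{JW,KMN,NN}. We borrow the idea of testing on random inputs from this literature, and show that convolution multiplies the second term by $W$. Freksen and Larsen \cite{FL} proved a lower bound for one particular Toeplitz distribution. Theorem \ref{thm:any} covers every distribution of the mask. Our passage from moment lower bounds to tail lower bounds is standard; see \cite{Jagadeesan} for its use with sparse projections.

\section{Analysis}
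We set up the model and then state the results for imaging and for cytometry. The main results are Theorems \ref{thm:gc} and \ref{thm:any}. The proofs are in the appendices. The letters $c,C$ denote positive universal constants that may change from line to line. For a random operator $T$ we write $\|T\|_{L^\ell}=(\bbE\|T\|^\ell)^{1/\ell}$, with the operator norm inside.

\subsection{Motivations and preliminary results}
We cannot build on the tail bounds in \cite{Sato}. Their proofs factor an exponential moment over terms that are uncorrelated but dependent, and the bounds fail as stated. To see this, take $q=1/2$, $W=1$, $H$ even, and the difference image with entries $(-1)^iH^{-1/2}$. As $H\to\infty$, the variance parameters in both theorems tend to $2$ and the scale parameters tend to $0$. By the central limit theorem, a chi-square variable with $M$ or $M-1$ degrees of freedom would then exceed its mean by $\epsilon M$ with probability at most $\exp(-(1-o(1))\epsilon^2M/4)$ as $M\to\infty$. The true rate is $(\epsilon-\log(1+\epsilon))/2<\epsilon^2/4$.

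Assume throughout that $M\ge W$.

\begin{definition}[Folded and centered features]
Put $G_m=0$ for $m\ge M+W$. For $1\le m\le M$, define
\[
G^\circ_m=G_m+G_{m+M},\qquad
g_m=G_m^\circ-\frac1M\sum_{m'=1}^MG^\circ_{m'},\qquad
\bar g=\frac{g}{\sqrt{q(1-q)M}}.
\]
\end{definition}
These features are computed from the waveform in $O(M)$ operations, without knowing $B$. The map $G^\circ$ is given by \eqref{eq:G} with the column index read modulo $M$. Replacing $B$ by $1-B$ changes only the sign of $g$, so we assume $0<q\le1/2$.

\begin{definition}[Embedding]
Let $1\le d\le HW$. A random linear map $T$ on $\bbR^{H\times W}$ is a \emph{$(d,\epsilon,\delta)$-embedding} if, for each fixed subspace $V$ of dimension at most $d$, with probability at least $1-\delta$,
\begin{align}
(1-\epsilon)\|X\|_\rF^2\le\|T(X)\|_2^2\le(1+\epsilon)\|X\|_\rF^2\quad\text{for all }X\in V.\label{eq:emb}
\end{align}
\end{definition}

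A \emph{site} is a position $a=(i,t)$ of the mask. Set
\[
\xi_a=\frac{B(a)-q}{\sqrt{q(1-q)}},\qquad \kappa=\frac{1-2q}{\sqrt{q(1-q)}}.
\]
Then $\xi_a^2=1+\kappa\xi_a$, $\kappa\ge0$, and $\kappa^2\le1/q\le\kappa^2+4$. The products $\xi_S=\prod_{a\in S}\xi_a$ form an orthonormal basis. Let $\cF_\ell$ be the space of $V$-valued functions $f=\sum_{|S|\le\ell}f_S\xi_S$, with the $L^2$ norm $\|f\|^2=\sum_S\|f_S\|^2$.

Let $A_a:V\to V'$ be linear maps between Euclidean spaces, and put $A_S=\sum_{a\in S}A_a$. Multiplication by $\Phi=\sum_a\xi_aA_a$ equals $U+D+N$, where
\[
(Uf)_S=\sum_{a\in S}A_af_{S\setminus a},\qquad
(Df)_S=\sum_{a\notin S}A_af_{S\cup a},\qquad
(Nf)_S=\kappa A_Sf_S.
\]
We regard these as operators from $\cF_\ell$ to the space of all $V'$-valued functions of the mask.

\begin{lemma}[Creation and annihilation]\label{lem:fock}
Let $\dim V=d$ and let $\ell\ge2$ be even. Suppose $\|\sum_ac_aA_a\|_\rF^2\le W\sum_ac_a^2$ for all real $c_a$. Put $\sigma_1=\|\sum_aA_a^*A_a\|$ and $\sigma_2=\|\sum_aA_aA_a^*\|$. Then $\|U\|^2\le\sigma_1+W\ell$, $\|D\|^2\le\sigma_2+W\ell$, and
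\[
\|\Phi^*\Phi\|_{L^\ell}\le3d^{1/\ell}\Bigl(\sigma_1+\sigma_2+2W\ell+q^{-1}\max_{|S|\le\ell}\|A_S\|^2\Bigr).
\]
\end{lemma}

\subsection{Ghost features in ghost imaging}
List the pixels of the object in one column, so that $W=1$. The columns of $B$ are then $M$ independent illumination patterns, folding does nothing, and $g$ is exactly the centered imaging feature of \cite{Sato}.

\begin{theorem}\label{thm:gi}
Let $W=1$, $H\ge2$ and $0<\epsilon,\delta\le c$. Put
\[
M_0=\epsilon^{-2}\bigl(d+q^{-1}\log(d/\delta)\bigr).
\]
Then $\bar g$ is a $(d,\epsilon,\delta)$-embedding if $M\ge CM_0$, and is not one if $M<cM_0$.
\end{theorem}

\textbf{Remark\,1.} There are two separate requirements. The number of patterns must be at least of order $d/\epsilon^2$, and each pixel must be lit on the order of $\epsilon^{-2}\log(d/\delta)$ times or more. The theorem is the case $W=1$ of Theorem \ref{thm:gc}.

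\subsection{Ghost features in ghost cytometry}
From now on, for $a=(i,t)$ let
\[
A_aX=\sum_{j=1}^WX(i,j)e_{t+W-j}\in\bbR^M,
\]
with indices modulo $M$, and restrict these maps to the subspace $V$ under study. With $\Phi=\sum_a\xi_aA_a$, define operators on $V$ by
\[
Q=\Phi^*\Phi-MI,\qquad R=M^{-1}\Phi^*\mathbf1\mathbf1^\top\Phi .
\]
The vector $\bbE G^\circ(X)$ is constant, so centering removes it. Therefore
\begin{align}
M\bigl(\|\bar g(X)\|_2^2-\|X\|_\rF^2\bigr)=\langle X,(Q-R)X\rangle.\label{eq:QR}
\end{align}

\begin{definition}\label{def:par}
For real $\ell\ge1$, let
\begin{gather*}
L=\log\Bigl(e+\frac{\min\{\ell,W\}}{qW}\Bigr),\qquad k=\frac\ell L,\qquad\beta(\ell)=k\min\{k,W\},\\
s=W(r+\ell)+\frac\ell q,\qquad
\Delta(r,\ell)=\sqrt{Ms}+s+\frac{\beta(\ell)}q,\qquad
\cM(r,\ell)=\frac s{\epsilon^2}+\frac{\beta(\ell)}{q\epsilon}.
\end{gather*}
\end{definition}
Both $L$ and $k$ are nondecreasing in $\ell$. Hence $\beta$, $\Delta$ and $\cM$ are nondecreasing in $\ell$, and they grow by a factor of at most $t^2$ when $\ell$ is multiplied by $t\ge1$.

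\begin{lemma}[Upper moment bound]\label{lem:upper}
Let $\dim V=d$ and $r=\min\{d,H\}$. For even $\ell\ge2$,
\[
\|Q\|_{L^\ell}\le Cd^{1/\ell}\Delta(r,\ell),\qquad
\|R\|_{L^\ell}\le Cd^{1/\ell}W\Bigl(r+\ell+\frac{\ell^2}{qM}\Bigr).
\]
\end{lemma}

\begin{lemma}[Lower moment bound]\label{lem:lower}
Let $HW\ge2$. Put $h=1$ if $W\ge2$ and $h=2$ if $W=1$. Let $X_0$ equal $(hW)^{-1/2}$ on $h$ rows and zero elsewhere. If $\ell\ge2$ is even and $\ell(W+1/q)\le M$, then
\[
\bigl\|\,\|\Phi X_0\|_2^2-M\,\bigr\|_{L^\ell}\ge c\Delta(1,\ell).
\]
\end{lemma}

\begin{theorem}[Bernoulli masks]\label{thm:gc}
Let $1\le d\le HW$ and $r=\min\{d,H\}$.
\begin{enumerate}
\item[(a)] Let $0<\epsilon<1$ and $0<\delta\le1/e$. If $M\ge C\cM(r,\log(d/\delta))$, then $\bar g$ is a $(d,\epsilon,\delta)$-embedding.
\item[(b)] Let $HW\ge2$ and $0<\epsilon,\delta\le c$. If $\bar g$ is a $(d,\epsilon,\delta)$-embedding, then $M\ge c\cM(r,\log(r/\delta))$.
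\end{enumerate}
\end{theorem}

\textbf{Remark\,2.} For $d\le H$, and in particular for one pair, the two bounds differ by a universal constant. For $d>H$ their ratio is at most $C(1+\log W/\log(H/\delta))^2$.

The term $\beta$ comes from about $k$ lit sites lying close together in one row. It can dominate. For one pair, with $qW=1$ and $\ell=\log(1/\delta)\le W$, the required length has order
\[
W\Bigl(\frac\ell{\epsilon^2}+\frac{\ell^2}{\epsilon\log^2\ell}\Bigr).
\]

\textbf{Remark\,3.} Consider all $n\times n$ images, with $\epsilon$ and $\delta$ small and fixed. Theorem \ref{thm:gc} shows that length $O(n^2)$ suffices if and only if $q=\Omega(n^{-2}\log n)$. Indeed, $\beta=O(1)$ for $q\le n^{-3/2}$, and $\beta/q=o(n^2)$ for larger $q$. At the threshold, the whole mask has only about $n\log n$ lit sites. The subGaussian argument would ask for length $n^4/\log n$ at this density.

\medskip
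A more careful design of the mask cannot remove the factor $W$.

\begin{theorem}[Arbitrary masks]\label{thm:any}
Let $0<\epsilon,\delta\le c$, and let $B$ be a real $H\times M$ random matrix with any distribution. If $G^\circ$ is a $(d,\epsilon,\delta)$-embedding, then
\[
M\ge cW\min\{H,\ \epsilon^{-2}(d+\log(1/\delta))\}.
\]
For all $H,W,d$ and all such $\epsilon,\delta$, some mask attains this bound up to a universal constant.
\end{theorem}

\textbf{Remark\,4.} Centering the features is the same as centering each row of the mask, so Theorem \ref{thm:any} covers centered and rescaled features. It also covers the raw features $G$, with $M+W-1$ in place of $M$: append $W-1$ zero columns to the mask.

\medskip
For Bernoulli masks, the raw features satisfy
\[
\bbE\|G(X)\|_2^2=q(1-q)M\|X\|_\rF^2+\|\bbE G(X)\|_2^2 .
\]
They preserve this deterministic quadratic form uniformly. We do not claim that the length in the next statement is optimal.

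\begin{corollary}[Raw features]\label{cor:raw}
Let $\dim V=d$, $r=\min\{d,H\}$, $0<\epsilon<1$, $0<\delta\le1/e$ and $\ell=\log(d/\delta)$. Suppose $M\ge C\epsilon^{-2}(W(r+\ell)+\ell\min\{\ell,W\}/q)$. Then, with probability at least $1-\delta$,
\[
\bigl|\|G(X)\|_2^2-\bbE\|G(X)\|_2^2\bigr|\le\epsilon\,\bbE\|G(X)\|_2^2\quad\text{for all }X\in V.
\]
\end{corollary}

\subsection{Discussion}
Suppose \eqref{eq:emb} holds for $\bar g$ with $\epsilon\le1/2$. The mean value theorem and the inequality $te^{-(1-\epsilon)t}\le1$ give
\[
\Bigl|\exp(-\gamma\|X-Y\|_\rF^2)-\exp(-\gamma\|\bar g(X)-\bar g(Y)\|_2^2)\Bigr|\le\epsilon
\]
for all $X,Y\in V$ and all $\gamma>0$. With $d=HW$, one manufactured mask therefore reproduces the radial basis function kernel at every bandwidth and for every pair of cells, however many cells are measured.

Theorem \ref{thm:any} quantifies the cost of a static mask. For one pair of objects, switching dense patterns needs about $\epsilon^{-2}\log(1/\delta)$ measurements. A static mask needs $W$ times as many, up to the cost $HW$ of reading every pixel.

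\section{Conclusion}
We found the order of the mask length at which ghost features preserve distances, both for Bernoulli masks of any density and for the best mask distribution. For Bernoulli masks, a gap remains only when $d>H$ and $W$ is superpolynomial in $H/\delta$. Our bounds concern the worst subspace of a given dimension. Particular families of cells may allow shorter masks, and detector noise is not modeled.

\appendix
\section{Proof of Lemma \ref{lem:fock}}
Expanding the square gives
\[
\|Uf\|^2=\sum_T\sum_{a\notin T}\|A_af_T\|^2
+\sum_T\sum_{\substack{a,b\notin T\\a\ne b}}\langle A_af_{T\cup b},A_bf_{T\cup a}\rangle .
\]
The first sum is at most $\sigma_1\|f\|^2$. The second can only increase if we include $a=b$. For vectors $y_a\in V$, use orthonormal coordinates and put $\tau(m,j,l)=\sum_aA_a(m,j)y_a(l)$. By Cauchy--Schwarz,
\begin{align*}
\sum_{a,b}\langle A_ay_b,A_by_a\rangle&=\sum_{m,j,l}\tau(m,j,l)\tau(m,l,j)\\
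&\le\sum_l\Bigl\|\sum_ay_a(l)A_a\Bigr\|_\rF^2\le W\sum_a\|y_a\|^2.
\end{align*}
Thus the second sum is at most $W\sum_T\sum_{a\notin T}\|f_{T\cup a}\|^2\le W\ell\|f\|^2$. This proves the bound for $U$. The operator $D$ lowers degrees and is adjoint to the operator $U$ of the family $(A_a^*)$, so its bound follows.

Let $P$ be a polynomial of degree at most two in the $\xi_a$, with values in the symmetric operators on $V$. Let $\mathbf P$ be the compression to $\cF_\ell$ of multiplication by $P$. View an orthonormal basis $X_1,\dots,X_d$ of $V$ as constant functions. Since $P^jX_i\in\cF_\ell$ for $j\le\ell/2$,
\begin{align}
\bbE\|P\|^\ell\le\bbE\operatorname{tr}P^\ell=\sum_{i=1}^d\|\mathbf P^{\ell/2}X_i\|^2.\label{eq:trace}
\end{align}
For $P=\Phi^*\Phi$ we have $\|\mathbf P\|=\|U+D+N\|^2\le3(\|U\|^2+\|D\|^2+\|N\|^2)$. The last claim follows from $\kappa^2\le1/q$. \qed

\section{Proof of Lemma \ref{lem:upper}}
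We attach to each set of sites an \emph{excess}, which measures clustering within rows. The operator $N$ is large only on sets of large excess. We show that the part of $Q$ that changes the excess is small, and then count how often it occurs in \eqref{eq:trace}.

\paragraph{Step 1: elementary bounds.}
For $a=(i,t)$, the vector $A_aX$ is supported on the cyclic interval $I_a=\{t,\dots,t+W-1\}$ and has norm $\|X(i,\cdot)\|_2$. In particular $\|A_a\|\le1$. Moreover,
\begin{gather}
\sum_a(A_aX)(m)^2=\|X\|_\rF^2\quad\text{for each }m,\label{eq:p1}\\
\Bigl\|\sum_ac_aA_a\Bigr\|_\rF^2\le W\sum_ac_a^2,\qquad \|A_S\|^2\le|S|\min\{|S|,W\},\label{eq:p2}\\
\sum_a\langle y,A_aX\rangle^2\le W\|y\|_2^2\|X\|_\rF^2,\qquad\Bigl\|\sum_aA_aA_a^*\Bigr\|\le Wr.\label{eq:p3}
\end{gather}
In \eqref{eq:p1}, each pixel occurs once. For \eqref{eq:p2}, each $c_a$ fills exactly $W$ entries of the $M\times HW$ matrix $\sum_ac_aA_a$, and restriction to $V$ cannot increase the Frobenius norm. The bound on $A_S$ follows from this and $\|A_a\|\le1$.

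For \eqref{eq:p3}, sum the inequality $\langle y,A_aX\rangle^2\le\|X(i,\cdot)\|_2^2\sum_{m\in I_a}y_m^2$ over $a$. Summing also over an orthonormal basis of $V$ gives $\|\sum_aA_aA_a^*\|\le Wd$. The bound $WH$ follows from $\|A_a^*y\|^2\le\sum_{m\in I_a}y_m^2$.

To bound $R$, apply Lemma \ref{lem:fock} to the maps
\[
X\mapsto M^{-1/2}\mathbf1^\top A_aX=M^{-1/2}\sum_jX(i,j).
\]
Each has norm at most $\sqrt{W/M}$, and $\sigma_1\le W$, $\sigma_2\le Wr$. This gives the stated estimate for $R$.

\paragraph{Step 2: blocks and excess.}
Cut each row of the mask into consecutive \emph{blocks} of $W$ sites, with at most one shorter block. A block is \emph{occupied} by $S$ if it meets $S$. Let $I(S)$ be the union of the intervals $I_a$ over all sites $a$ in occupied blocks. Then $|I(S)|\le2W|S|$. Define
\[
\ex(S)=\sum_{\text{blocks }\alpha}(|S\cap\alpha|-2)_+ .
\]
We claim that
\begin{align}
\|A_S\|^2\le12\ell+2j\min\{j,W\}\quad\text{if }|S|\le\ell\text{ and }\ex(S)\le j.\label{eq:AS}
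\end{align}
Remove $\ex(S)$ sites so that at most two remain in each block. The removed sites are handled by \eqref{eq:p2}. Let $S_i$ be the remaining sites in row $i$. A cyclic interval of length $W$ meets at most three blocks, so each $m$ lies in $I_a$ for at most six $a\in S_i$. Hence $\|A_{S_i}X\|_2\le\sqrt{6|S_i|}\,\|X(i,\cdot)\|_2$. The sum over $i$ is at most $\sqrt{6\ell}\,\|X\|_\rF$, which proves \eqref{eq:AS}.

We say that an operator \emph{preserves excess} if it only links coefficients indexed by sets of equal excess.

\paragraph{Step 3: splitting $U$ and $D$.}
Write $U=F+U'$ and $D=D_0+D'$, where
\begin{align*}
(Ff)_S(m)&=\sum_{a\in S}1[m\notin I(S\setminus a)]\,(A_af_{S\setminus a})(m),\\
(D'f)_S&=\sum_{a\notin S}1[\text{the block of $a$ meets }S]\,A_af_{S\cup a}.
\end{align*}
Call $(S,m)$ \emph{isolated at $a$} if $a\in S$ and $m\in I_a\setminus I(S\setminus a)$. In that case $a$ is the only site of $S$ in its block, and the only site of $S$ whose interval contains $m$. The output of $F$ is supported on isolated pairs. The operators $F$ and $D_0$ only change a block count between $0$ and $1$. Hence $F$, $D_0$ and $N$ preserve excess. We need five further facts.

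(i) \emph{$\|F^*F-MI\|\le2W\ell$ and $\|F\|\le\sqrt M$.}
At most one site contributes to $(Ff)_S(m)$. Also, $(A_af_T)(m)=0$ if $a\in T$ and $m\notin I(T)$. So \eqref{eq:p1} gives
\[
\|Ff\|^2=\sum_T\sum_{m\notin I(T)}\sum_{a\notin T}(A_af_T)(m)^2=\sum_T(M-|I(T)|)\|f_T\|^2.
\]

(ii) \emph{$\|U'\|^2\le3W\ell$ and $F^*U'=0$.}
Let $\nu_m(T)$ count the $a\in T$ with $m\in I_a$. The sum defining $(U'f)_S(m)$ has at most $\nu_m(S)$ nonzero terms. By Cauchy--Schwarz and \eqref{eq:p1},
\[
\|U'f\|^2\le\sum_T\|f_T\|^2\sum_{m\in I(T)}(\nu_m(T)+1)\le3W\ell\|f\|^2.
\]
The output of $U'$ vanishes on isolated pairs, so it is orthogonal to the range of $F$.

(iii) \emph{$\|D'\|^2\le2W\ell$.}
The operator $D'$ preserves the collection of occupied blocks, so we may fix this collection. Its union $J$ has at most $W\ell$ sites. On the corresponding subspace, $D'$ is a compression of the operator $D$ for the family $(1[a\in J]A_a)$. That family has $\sigma_2\le|J|$, and Lemma \ref{lem:fock} applies.

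(iv) \emph{$\|F^*N\|\le\sqrt{M\ell/q}$.}
If $(S,m)$ is isolated at $a$, then $(Nf)_S(m)=\kappa(A_af_S)(m)$. The restriction of $Nf$ to isolated pairs therefore has squared norm at most
\[
\kappa^2\sum_S\sum_{a\in S}\|A_af_S\|^2\le\frac\ell q\|f\|^2.
\]
Now use $\|F\|\le\sqrt M$.

(v) \emph{$F^*D'$ preserves excess.}
Let $(S,m)$ be isolated at $a$, and suppose that $b$ contributes to $(D'f)_S(m)$. The block of $b$ meets $S$. It does not meet $S\setminus a$, because $m\in I_b$ and $m\notin I(S\setminus a)$. So it is the block of $a$. The linked sets $S\cup b$ and $S\setminus a$ have two and zero sites in this block and agree elsewhere. Their excesses are equal.

\paragraph{Step 4: splitting $Q$.}
Put $K=D_0+N$ and $E=U'+D'$. The compression of $Q$ to $\cF_\ell$ is $(F+K+E)^*(F+K+E)-MI$. By (ii) it equals $\bQ_0+\bQ_1$, where
\begin{align*}
\bQ_0&=(F^*F-MI)+F^*(D+N)+(D+N)^*F+K^*K,\\
\bQ_1&=K^*E+E^*K+E^*E.
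\end{align*}
By (v), $\bQ_0$ preserves excess. The operator $\bQ_1$ changes it by at most two.

Write $\Delta=\Delta(r,\ell)$. Lemma \ref{lem:fock}, \eqref{eq:p3} and (iii) bound $\|D\|^2$ and $\|D_0\|^2$ by $CW(r+\ell)$. Also $j\min\{j,W\}\le\beta(\ell)\max\{1,j/k\}^2$. So on functions supported on sets of excess at most $j$, facts (i), (iv) and \eqref{eq:AS} give
\begin{align}
\|K\|^2+\|\bQ_0\|\le C\Delta\max\{1,j/k\}^2.\label{eq:Q0}
\end{align}
Taking $j=\ell$ shows that $\|K\|^2\le CL^2\Delta$ on all of $\cF_\ell$. By the definition of $L$,
\[
W\ell e^L=eW\ell+\ell\min\{\ell,W\}/q\le eL^2\Delta .
\]
Facts (ii) and (iii) now give $\|E\|^2\le CL^2e^{-L}\Delta$, and hence
\begin{align}
\|\bQ_1\|\le CL^2e^{-L/2}\Delta\le Ce^{-L/4}\Delta.\label{eq:Q1}
\end{align}

\paragraph{Step 5: counting words.}
Expand $(\bQ_0+\bQ_1)^{\ell/2}X_i$ into $2^{\ell/2}$ words. In a word with $j$ letters $\bQ_1$, the excess never exceeds $2j$. Put $x=j/k$, so that $jL=x\ell$. By \eqref{eq:Q0} and \eqref{eq:Q1}, the word has norm at most
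\[
(C\Delta)^{\ell/2}\bigl(\max\{1,2x\}e^{-x/4}\bigr)^\ell\le(9C\Delta)^{\ell/2}.
\]
Summing over words and using \eqref{eq:trace}, we obtain $\bbE\|Q\|^\ell\le d(C\Delta)^\ell$. \qed

\section{Proof of Lemma \ref{lem:lower}}
Let $Y=\|\Phi X_0\|_2^2-M$. With sums over sites in the $h$ rows of $X_0$,
\[
Y=\frac\kappa h\sum_a\xi_a+\sum_{\{a,b\},\,a\ne b}\frac{2|I_a\cap I_b|}{hW}\,\xi_a\xi_b .
\]
All coefficients are nonnegative. All moments of $\xi_a$ are nonnegative because $\xi_a^2=1+\kappa\xi_a$, and the even moments are at least one. Suppose that $n\ge\ell/2$ of the coefficients are at least $w$. Keep only the terms of $\bbE Y^\ell$ in which $\ell/2$ of these monomials each occur twice. This gives
\[
\bbE Y^\ell\ge\binom n{\ell/2}\frac{\ell!}{2^{\ell/2}}w^\ell\ge\bigl(w\sqrt{n\ell}/e\bigr)^\ell .
\]
At least $M$ linear coefficients are at least $\kappa/2$. At least $M\max\{1,\lfloor W/2\rfloor\}$ quadratic coefficients are at least $1$: take the pairs at cyclic distance at most $W/2$ if $W\ge2$, and the pairs in one column if $W=1$. Since $\kappa^2+4\ge1/q$,
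\begin{align}
\|Y\|_{L^\ell}\ge c\sqrt{M\ell(W+1/q)}\ge c\ell(W+1/q).\label{eq:gauss}
\end{align}

It remains to prove $\beta(\ell)/q\le C\|Y\|_{L^\ell}$. Now put $n=\lceil k\rceil\le\ell$. If $k<1$ or $\min\{n,W\}<2qW$, then $\beta(\ell)/q\le2\ell(W+1/q)$, and \eqref{eq:gauss} suffices.

Otherwise, let $J$ consist of $n'=\max\{n,W\}\le M$ consecutive sites in one of the $h$ rows. Then $n\le2k$ and
\[
2\le\frac n{qn'}=\frac{\min\{n,W\}}{qW}\le e^L .
\]
The probability that exactly $n$ sites of $J$ are lit is
\[
\binom{n'}nq^n(1-q)^{n'-n}\ge(qn'/n)^ne^{-2qn'}\ge e^{-n(L+1)}\ge e^{-4\ell}.
\]
On this event, $\sum_{a\in J}\xi_a\ge n/(2\sqrt q)$. The vector $y=\sum_{a\in J}\xi_aA_aX_0$ has at most $2n'$ nonzero coordinates, and their sum is $\sqrt{W/h}\sum_{a\in J}\xi_a$. So on this event
\[
\|y\|_2^2\ge\frac{Wn^2}{16qn'}\ge\frac{\beta(\ell)}{16q}.
\]
Finally, $\bbE[Y\mid\xi_a,\ a\in J]=\|y\|_2^2-n'/h$. Jensen's inequality gives
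\[
\|Y\|_{L^\ell}\ge e^{-4}\beta(\ell)/(16q)-n'.
\]
Since $n'\le W\ell\le C\|Y\|_{L^\ell}$ by \eqref{eq:gauss}, the proof is complete. \qed

\section{Proofs of Theorems \ref{thm:gi} and \ref{thm:gc}}
For $W=1$ we have $r=d$ and $\beta(\ell)\le\ell$, so Theorem \ref{thm:gi} follows from Theorem \ref{thm:gc}.

\paragraph{Part (a).}
Choose an even $\ell$ between $\log(d/\delta)$ and $3\log(d/\delta)$. With a large enough constant, the hypothesis gives $qM\ge\ell$ and makes $\Delta(r,\ell)/(\epsilon M)$ smaller than any prescribed constant. Lemma \ref{lem:upper} then yields $\|Q-R\|_{L^\ell}\le d^{1/\ell}\epsilon M/e$. By Markov's inequality,
\[
\bbP[\|Q-R\|>\epsilon M]\le de^{-\ell}\le\delta.
\]
Now use \eqref{eq:QR}.

\paragraph{Part (b).}
Assume that $\bar g$ is an embedding. The constants below do not depend on $\epsilon$ or $\delta$, and we choose the upper bound on $\epsilon,\delta$ last.

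\emph{A preliminary bound.}
A one-pixel object has zero features when its mask row is dark. Hence $\delta\ge(1-q)^M\ge e^{-2qM}$. For the object $X_0$ of Lemma \ref{lem:lower}, \eqref{eq:QR} gives $\bbE\|\bar g(X_0)\|_2^2=1-W/M$. This expectation is at least $(1-\epsilon)(1-\delta)$. Therefore
\begin{align}
(W+1/q)/M\le\epsilon+\delta+2/\log(1/\delta).\label{eq:prelim}
\end{align}

\emph{The terms containing $\ell$.}
Let $Z=M(\|\bar g(X_0)\|_2^2-1)$. Suppose $\ell\ge2$ is even and $\ell(W+1/q)\le c_1M$. On the span of $X_0$, Lemma \ref{lem:upper} gives
\[
\|R\|_{L^{2\ell}}\le CW\ell\le C\sqrt{c_1}\,\Delta(1,\ell).
\]
For a small universal $c_1$, Lemmas \ref{lem:upper} and \ref{lem:lower} thus imply $\|Z\|_{L^\ell}\ge c\Delta(1,\ell)$ and $\|Z\|_{L^{2\ell}}\le C\Delta(1,\ell)$. The Paley--Zygmund inequality for $|Z|^\ell$ yields
\begin{align}
\bbP[|Z|>c_2\Delta(1,\ell)]\ge e^{-C_2\ell}.\label{eq:PZ}
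\end{align}

Let $\ell_*\ge2$ be the least even integer with $c_2\Delta(1,\ell_*)\ge\epsilon M$. If $\ell_*=2$, then \eqref{eq:prelim} makes \eqref{eq:PZ} applicable, and we get $\delta\ge e^{-2C_2}$. This is false for small $\delta$. So $\ell_*\ge4$, and minimality gives
\begin{align}
\Delta(1,\ell_*)\le4\Delta(1,\ell_*-2)\le C\epsilon M,\qquad\ell_*(W+1/q)\le C\epsilon^2M.\label{eq:star}
\end{align}
In particular, \eqref{eq:PZ} applies at $\ell_*$ when $\epsilon$ is small.

Place $r'=\min\{d,\lfloor H/h\rfloor\}\ge r/3$ copies of $X_0$ on disjoint sets of rows. Their features are independent, and their span has dimension at most $d$. Hence
\[
1-\delta\le(1-e^{-C_2\ell_*})^{r'}.
\]
It follows that $r'e^{-C_2\ell_*}\le2\delta$, so $\ell_*\ge c\log(r/\delta)$. Together with \eqref{eq:star}, this proves $M\ge c\cM(1,\log(r/\delta))$.

\emph{The term $Wr$.}
Suppose $2\le n\le r$ and $\epsilon^2M\le nW\le c_3M$, where $c_3\le1$. Let $V$ be spanned by $X_1,\dots,X_n$, where $X_i$ equals $W^{-1/2}$ on row $i$ and zero elsewhere. For $i\ne j$,
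\[
\bbE\langle X_i,QX_j\rangle^2=\sum_{a\text{ in row }i}\ \sum_{b\text{ in row }j}\frac{|I_a\cap I_b|^2}{W^2}\ge\frac{MW}4 .
\]
Thus $\bbE\|Q\|^2\ge n^{-1}\bbE\operatorname{tr}Q^2\ge nMW/8$. Apply Lemma \ref{lem:upper} at $\ell_*\ge4$, using $n^{1/\ell_*}\le C$ and \eqref{eq:star}. We obtain
\[
\|Q\|_{L^4}\le C\sqrt{nMW},\qquad\|R\|_{L^4}\le CnW\le C\sqrt{c_3}\sqrt{nMW}.
\]
For a small universal $c_3$, the Paley--Zygmund inequality gives a universal $c_4\in(0,1)$ such that
\[
\bbP\bigl[\|Q-R\|>c_4\sqrt{nMW}\bigr]\ge c_4.
\]
Take $n=\lceil\epsilon^2M/(c_4^2W)\rceil+1$. By \eqref{eq:star}, $\epsilon^2M\le nW\le C\epsilon^2M\le c_3M$. If $n\le r$, the last display contradicts the embedding property for $\delta<c_4$. Hence $Wr<Wn\le C\epsilon^2M$. \qed

\section{Proof of Theorem \ref{thm:any}}
\paragraph{Attainment.}
For $M=HW$ and $B(i,t)=1[t=iW]$, the map $G^\circ$ permutes the pixels and is an isometry. For the other term, apply Theorem \ref{thm:gc}(a) with $q=1/2$, and center and rescale the rows of the mask. The resulting length is at most $CW\epsilon^{-2}(d+\log(1/\delta))$.

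\paragraph{Lower bound.}
Let $n_0=\lceil100M/W\rceil$ and $n=4n_0+2$, so $402\le n\le406M/W$. If $H<9n$, we are done. Assume $H\ge9n$. We test on objects concentrated near one frequency, which the mask sees mostly through $n$ linear functionals.

\emph{Localization in frequency.}
Extend $G^\circ$ complex-linearly, and let $\Omega$ be the cyclic grid of the $M$ frequencies $2\pi j/M$. Put $b_\omega=M^{-1/2}\sum_tB(\cdot,t)e^{-\mathrm it\omega}$. For $x\in\bbR^H$ and $w\in\mathbb C^W$, Parseval's identity gives
\begin{align}
\|G^\circ(xw^\top)\|_2^2=\sum_{\omega\in\Omega}\Bigl|\sum_{j=1}^Ww_je^{\mathrm ij\omega}\Bigr|^2|b_\omega^\top x|^2.\label{eq:pars}
\end{align}
Choose $\theta$ uniformly in $\Omega$, independently of $B$, and take $w_j=W^{-1/2}e^{-\mathrm ij\theta}$. Denote the resulting quadratic form by $\psi(x)$, and its symmetric bilinear form by $\psi(x,y)$. The squared norm in \eqref{eq:pars} is the sum of those for $\operatorname{Re}w$ and $\operatorname{Im}w$. Hence, on any subspace of $\bbR^H$ of dimension at most $d$ chosen independently of $(B,\theta)$, with probability at least $1-2\delta$ every $x$ satisfies
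\begin{align}
|\psi(x)-\|x\|_2^2|\le\epsilon\|x\|_2^2.\label{eq:psi}
\end{align}

Split $\psi=\psi_{\rm in}+\psi_{\rm out}$ according to whether $\omega$ is within $n_0$ grid steps of $\theta$. At cyclic distance $j\ge1$, the weight in \eqref{eq:pars} is at most $1/(W\sin^2(\pi j/M))\le M^2/(4Wj^2)$. Therefore
\[
\bbE_\theta\psi_{\rm out}(x)\le\frac M{2Wn_0}\sum_\omega|b_\omega^\top x|^2\le\frac1{200}\|G^\circ(xe_1^\top)\|_2^2 .
\]
For $x$ independent of $(B,\theta)$, the embedding property and Markov's inequality give
\begin{align}
\bbP[\psi_{\rm out}(x)>\|x\|_2^2/4]\le\delta+0.04.\label{eq:out}
\end{align}
Choose, measurably in $(B,\theta)$, an $n$-dimensional subspace $\cE\subset\bbR^H$ that contains the real and imaginary parts of all $b_\omega$ occurring in $\psi_{\rm in}$. Then $\psi_{\rm in}(x)$ depends only on the projection $P_\cE x$.

\emph{Two test vectors.}
Let $\Gamma$ be an independent $H\times d$ standard Gaussian matrix. Let $v$ be a unit top eigenvector of $\Gamma^\top P_\cE\Gamma$, chosen as a measurable function of that matrix. The vectors $x=\Gamma e_1$ and $x'=\Gamma v$ lie in the range of $\Gamma$, so each satisfies \eqref{eq:psi} with probability at least $1-2\delta$. Given $(B,\theta)$, rotation invariance shows that their respective laws are those of
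\[
x=\rho u+z,\qquad x'=\rho'u+z.
\]
Here $u$ is uniform on the unit sphere of $\cE$, $z$ is standard Gaussian in $\cE^\perp$, $\rho\sim\chi_n$, and $\rho'$ is distributed as the largest singular value of an $n\times d$ standard Gaussian matrix. Couple $x$ and $x'$ by taking $u,z,\rho,\rho'$ independent given $(B,\theta)$. This preserves the laws of $(B,\theta,x)$ and of $(B,\theta,x')$.

Let $\mathcal A$ be the event that
\begin{gather*}
\rho^2\le n,\qquad\psi(u,z)\ge0,\qquad\|z\|_2^2\ge7n,\\
\psi(x)\ge(1-\epsilon)\|x\|_2^2,\qquad\psi_{\rm out}(x)\le\|x\|_2^2/4.
\end{gather*}
The first two conditions hold together with probability at least $1/4$, because the median of $\chi_n^2$ is below $n$ and $z$ is symmetric. The third fails with probability at most $\bbP[\chi^2_{8n}<7n]\le16/n\le0.04$, by Chebyshev's inequality. With \eqref{eq:psi} and \eqref{eq:out}, we get $\bbP[\mathcal A]\ge0.17-3\delta\ge0.1$. The event $\mathcal A$ is independent of $\rho'$.

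On $\mathcal A$ we have $\rho^2\le\|x\|_2^2/8$ and $\rho^2\psi(u)\ge\psi_{\rm in}(x)\ge\|x\|_2^2/2$. Suppose also that $\rho'^2\ge(1+9\epsilon)n$. Then $\rho'^2=(1+t)\rho^2$ with $t\ge9\epsilon$, and
\[
\psi(x')\ge(1-\epsilon+t/2)\|x\|_2^2,\qquad\|x'\|_2^2\le(1+t/8)\|x\|_2^2.
\]
Thus $\psi(x')-(1+\epsilon)\|x'\|_2^2\ge(t/4-2\epsilon)\|x\|_2^2>0$, so $x'$ violates \eqref{eq:psi}. Consequently
\begin{align}
\bbP[\rho'^2\ge(1+9\epsilon)n]\le20\delta.\label{eq:smax}
\end{align}

\emph{Two Gaussian estimates.}
Let $c_0=\inf_{j\ge1}\bbP[\chi_j^2\ge j]>0$. For $0<t\le1/2$, the density of $N(0,(1+t)I_n)$ relative to $N(0,I_n)$ has second moment $(1-t^2)^{-n/2}\le e^{t^2n}$. By Cauchy--Schwarz,
\[
\bbP[\chi_n^2\ge(1+t)n]\ge c_0^2e^{-t^2n}.
\]
The largest singular value dominates the length of the first column. So \eqref{eq:smax} gives $\log(1/\delta)\le C\epsilon^2n$ for small $\delta$.

If $d\ge2$, let $y_1,\dots,y_d$ be the columns of the $n\times d$ Gaussian matrix. Let $v'$ be the unit vector in the direction of $(0,\langle y_1,y_2\rangle,\dots,\langle y_1,y_d\rangle)$. Decompose the columns along $y_1$ and its orthogonal complement. The image of $(e_1+v')/\sqrt2$ then has squared length distributed as
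\[
\tfrac12\bigl((\chi_n+\chi_{d-1})^2+\chi_{n-1}^2\bigr),
\]
with three independent chi variables. With probability at least $c_0^3$, this is at least $n+\sqrt{n(d-1)}$. For $20\delta<c_0^3$, \eqref{eq:smax} forces $d-1\le81\epsilon^2n$.

Together, the two estimates give $d+\log(1/\delta)\le C\epsilon^2n\le C\epsilon^2M/W$. \qed

\section{Proof of Corollary \ref{cor:raw}}
Write $\Psi=(G-\bbE G)/\sqrt{q(1-q)}=\sum_a\xi_a\tilde A_a$. The $\tilde A_a$ form a subfamily of the maps $A_a$ for mask length $M+W-1$. So they satisfy \eqref{eq:p1}--\eqref{eq:p3}, with $\le$ in \eqref{eq:p1}.

Let $\Pi$ project onto the vectors that are constant on $\{W,\dots,M\}$. Its range contains $\bbE G(X)$. It has an orthonormal basis made of $2W-2$ coordinate vectors and one further vector. Hence the family $(\Pi\tilde A_a)$ has $\sigma_1\le3W$ and $\sigma_2\le Wr$.

Apply Lemma \ref{lem:fock} to this family and Lemma \ref{lem:upper} to $Q$, at the least even order that is at least $\log(2d/\delta)$. By \eqref{eq:p2}, the hypothesis on $M$ and Markov's inequality, with probability at least $1-\delta$,
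\[
\|\Pi\Psi\|\le\epsilon\sqrt M/2,\qquad\|Q\|\le\epsilon M/4 .
\]
Folding only combines the first and last $W-1$ coordinates, so
\[
\bigl|\|\Psi X\|_2^2-\|\Phi X\|_2^2\bigr|\le\|\Pi\Psi X\|_2^2.
\]
Thus $|\|\Psi X\|_2^2-M\|X\|_\rF^2|\le\epsilon M\|X\|_\rF^2/2$ on $V$. Finally,
\begin{align*}
\|G(X)\|_2^2-\bbE\|G(X)\|_2^2={}&q(1-q)\bigl(\|\Psi X\|_2^2-M\|X\|_\rF^2\bigr)\\
&+2\sqrt{q(1-q)}\,\langle\Pi\Psi X,\bbE G(X)\rangle .
\end{align*}
Each term on the right is at most $\frac\epsilon2\bbE\|G(X)\|_2^2$ in absolute value, the second by Cauchy--Schwarz and $2xy\le x^2+y^2$. \qed

\end{document}
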